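# A One-Scenario Proof of the Threshold Theorem for Robust Assortment Optimization Under the Multinomial Logit Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a theorem of Rusmevichientong and Topaloglu on robust assortment optimization under the multinomial logit model. Suppose that any subset of the products may be offered and that the preference weights lie in a nonempty compact set of strictly positive vectors. The theorem says that the smallest assortment maximizing the worst case expected revenue consists of the products whose revenues exceed the optimal value. We prove it in one paragraph, with no auxiliary lemma, case analysis or duality. The proof examines a single vector of weights, namely a worst case for the proposed assortment. At that vector, one chain of two inequalities shows both that the assortment is optimal and that every optimal assortment contains it. Under the same assumptions, this chain also identifies all optimal assortments and exhibits a saddle point.

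## 1. Introduction

A firm that chooses which products to offer usually has only estimates of its customers' preferences. One response is to specify a set of plausible preferences and to select the assortment with the best guaranteed revenue. Rusmevichientong and Topaloglu (2012) analyze this problem under the multinomial logit model, with no constraint on the assortment and a compact set of strictly positive preference weights. Their main result (Theorem 3.2 of that paper) is that the smallest optimal assortment contains a product exactly when its revenue exceeds the optimal worst case revenue. Thus, a search over all subsets reduces to a search over the revenue-ordered ones. Their comparative statics for the robust assortment and their description of the optimal dynamic policy rest on this theorem.

In this paper, we give a simpler proof of the full theorem. The apparent difficulty is that the worst case weights change with the assortment. The original proof deals with this by adding or removing one product at a time and tracking the effect at every vector in the uncertainty set. We show that one vector suffices. Take the assortment proposed by the theorem, and fix weights that are worst for it. At these weights, it earns at most the optimal value, while an optimal assortment earns at least that value. Once denominators are cleared, this says that a sum of some numbers from a list is at least the sum of all the positive numbers in the list. The two sums must then be equal, and the theorem can be read off from the equality.

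Section 3 contains the proof (Theorem 3.1). Under the same assumptions, we then obtain all optimal assortments, a saddle point, and the known result that the robust assortment is the largest of the assortments that are optimal for individual weight vectors. The proof allows revenues of any sign, so it applies directly to the capacity allocation model in Section 4. Our contribution is the argument, and we claim no priority for these consequences.

## 2. Literature Review

When the preference weights are known, the optimality of revenue-ordered assortments is due to Talluri and van Ryzin (2004). Other proofs appear in Gallego et al. (2004) and Liu and van Ryzin (2008).

The closest work is Rusmevichientong and Topaloglu (2012), whose results we cite by their numbers in the manuscript of September 20, 2011. Their proof begins with a lemma on the equivalence of three inequalities that describe the effect of adding a product. It continues with two arguments by contradiction, one for each inclusion. The first splits into two cases, and the lemma is invoked three times in all. Our proof uses none of these steps.

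The one algebraic device that we use is classical. Comparing a ratio with a constant by clearing its denominator underlies the methods of Dinkelbach (1967) and Megiddo (1979), and Rusmevichientong et al. (2010) apply it to the logit model. Rusmevichientong and Topaloglu use it as well, together with the observation that negative terms can be dropped, in their Theorem 3.8 on size constraints and rectangular uncertainty sets. This device suggests a two-step proof of the threshold theorem, which specialists may regard as folklore. One first shows that the threshold assortment is optimal by a comparison at every weight vector. One then repeats the comparison with strict inequalities, and appeals to compactness, to obtain minimality. What we add is the choice of a single vector at which one comparison gives both conclusions.

Later papers treat other models. Désir et al. (2024) prove a min-max duality theorem for the Markov chain choice model, which generalizes the logit model, under row-wise uncertainty. Wang et al. (2024) study when randomizing the assortment improves the worst case. To our recollection, they also note that it does not in the unconstrained logit problem. The saddle point in Corollary 3.2 should be credited to this line of work. Jin et al. (2022) and Lu et al. (2026) study Kullback–Leibler uncertainty around a nominal choice model. The latter (Appendix A.1) also use the optimal value as a revenue threshold, after passing to a dual representation. We are not aware of an earlier appearance of the one-scenario argument, although our line-by-line comparison is only with the original proof.

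## 3. The Static Model: A Proof from One Scenario

The products are indexed by $\mathcal A=\{1,\dots,n\}$, and product $i$ has revenue $r_i\in\mathbb R$. The original theorem takes $r_1\ge\dots\ge r_n>0$, but we need neither the order nor the sign. A vector $\boldsymbol v=(v_0,v_1,\dots,v_n)\in\mathbb R^{n+1}_{++}$ lists strictly positive preference weights, with $v_0$ the weight of leaving without a purchase. An assortment $S\subseteq\mathcal A$ has expected revenue

$$
f(S,\boldsymbol v)=\frac{\sum_{i\in S}r_i\,v_i}{v_0+\sum_{i\in S}v_i}.
$$

Given a nonempty compact set $\mathcal V\subset\mathbb R^{n+1}_{++}$, the firm solves

$$
Z^*(\mathcal V)=\max_{S\subseteq\mathcal A}\ \min_{\boldsymbol v\in\mathcal V}\ f(S,\boldsymbol v). \tag{Robust Logit}
$$

Each minimum is attained because $f(S,\cdot)$ is continuous. We call an assortment optimal if it attains the maximum, and we write $S^*(\mathcal V)$ for an optimal assortment of smallest cardinality. Clearing the denominator of $f$ shows that, for any real $z$,

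$$
f(S,\boldsymbol v)-z\quad\text{has the same sign as}\quad\sum_{i\in S}v_i\,(r_i-z)-v_0\,z, \tag{1}
$$

since the second quantity is the first multiplied by $v_0+\sum_{i\in S}v_i>0$.

The following theorem is the main result of Rusmevichientong and Topaloglu (2012).

**Theorem 3.1 (The Optimal Value is the Threshold).** *Let $\mathcal V\subset\mathbb R^{n+1}_{++}$ be nonempty and compact. The assortment $\{i:r_i>Z^*(\mathcal V)\}$ is optimal and is contained in every optimal assortment. In particular,*

$$
S^*(\mathcal V)=\{i:r_i>Z^*(\mathcal V)\}.
$$

*Proof.* Write $z=Z^*(\mathcal V)$ and $R=\{i:r_i>z\}$. Let $S$ be any optimal assortment, and let $\boldsymbol w$ minimize $f(R,\cdot)$ over $\mathcal V$. Since $R$ guarantees at most $z$ and $S$ guarantees $z$, we have $f(R,\boldsymbol w)\le z\le f(S,\boldsymbol w)$. By (1),

$$
\sum_{i\in R}w_i\,(r_i-z)\ \le\ w_0\,z\ \le\ \sum_{i\in S}w_i\,(r_i-z). \tag{2}
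$$

Among the numbers $w_i(r_i-z)$, the left sum takes exactly the positive ones. So the right sum is at most the left sum, and is strictly smaller if $S$ omits a product of $R$. Hence $R\subseteq S$, and both inequalities in (2) are equalities. The first equality says that $f(R,\boldsymbol w)=z$. As $\boldsymbol w$ is a worst case for $R$, the assortment $R$ is optimal. $\square$

If the products are indexed by decreasing revenue, then $R$ is empty or has the form $\{1,\dots,k\}$, so it is revenue-ordered. The proof uses compactness only to attain minima, and it assumes nothing about convexity.

### 3.1 Further Consequences of the Same Inequalities

The next corollary shows that the theorem describes the optimal assortments completely, up to products whose revenues equal the threshold. It also shows that no assortment earns more than the optimal value at the vector used in the proof.

**Corollary 3.2 (All Optimal Assortments and a Saddle Point).** *Let $\mathcal V\subset\mathbb R^{n+1}_{++}$ be nonempty and compact. Write $z=Z^*(\mathcal V)$ and $R=S^*(\mathcal V)$, and let $\boldsymbol w$ minimize $f(R,\cdot)$ over $\mathcal V$.*

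*(a) An assortment $S$ is optimal if and only if $R\subseteq S\subseteq\{i:r_i\ge z\}$.*

*(b) For all $S\subseteq\mathcal A$ and $\boldsymbol v\in\mathcal V$, we have $f(S,\boldsymbol w)\le f(R,\boldsymbol w)=z\le f(R,\boldsymbol v)$.*

*Proof.* (a) If $S$ is optimal, then it contains $R$ and the two sums in (2) agree, so the right sum has no negative term. This gives both inclusions. Conversely, suppose that the inclusions hold. Every product in $S\setminus R$ has $r_i=z$, so for each $\boldsymbol v\in\mathcal V$,

$$
\sum_{i\in S}v_i\,(r_i-z)=\sum_{i\in R}v_i\,(r_i-z)\ge v_0\,z,
$$

where the inequality follows from (1) and the optimality of $R$. By (1) again, $S$ guarantees $z$.

(b) Every $S\subseteq\mathcal A$ satisfies $\sum_{i\in S}w_i(r_i-z)\le\sum_{i\in R}w_i(r_i-z)=w_0z$, so $f(S,\boldsymbol w)\le z$ by (1). The remaining relations hold because $R$ is optimal and $\boldsymbol w$ is a worst case for it. $\square$

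By part (b), the maximum and the minimum in the Robust Logit problem can be interchanged. Moreover, no randomized assortment guarantees an expected revenue above $z$, since it earns at most $z$ under $\boldsymbol w$.

We next recover Theorem 3.6 of Rusmevichientong and Topaloglu (2012), whose original proof requires a further contradiction and an induction.

**Corollary 3.3 (One Scenario Determines the Robust Assortment).** *With $\mathcal V$ and $\boldsymbol w$ as in Corollary 3.2,*

$$
S^*(\mathcal V)=S^*(\{\boldsymbol w\})=\bigcup_{\boldsymbol v\in\mathcal V}S^*(\{\boldsymbol v\}).
$$

*Proof.* Each $\boldsymbol v\in\mathcal V$ satisfies $Z^*(\{\boldsymbol v\})\ge Z^*(\mathcal V)$, and Corollary 3.2(b) gives equality at $\boldsymbol v=\boldsymbol w$. Applying Theorem 3.1 to $\{\boldsymbol v\}$ and to $\mathcal V$, we obtain $S^*(\{\boldsymbol v\})\subseteq S^*(\mathcal V)$, with equality at $\boldsymbol v=\boldsymbol w$. $\square$

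Compactness is a standing assumption in the original paper. The following example shows that it cannot simply be dropped, so our reliance on an attained worst case is not an artifact of the proof.

**Example 3.4 (An Unattained Worst Case).** Let $n=2$, $(r_1,r_2)=(4,3)$ and $\mathcal V=\{(1,1,t):0<t\le1\}$, and replace the minimum by an infimum. The assortments $\varnothing$ and $\{2\}$ guarantee $0$, and $\{1\}$ guarantees $2$. The assortment $\{1,2\}$ earns $2+t/(2+t)$, so it also guarantees $2$. The optimal value is therefore $2$. Both revenues exceed it, yet the smallest optimal assortment is $\{1\}$.

## 4. The Dynamic Model: Thresholds for Capacity Allocation

In the dynamic model of Rusmevichientong and Topaloglu (2012), one customer arrives in each period $t=1,\dots,T$, and each sale consumes one unit of capacity. The weights in period $t$ are chosen adversarially from a nonempty compact set $\mathcal V_t\subset\mathbb R^{n+1}_{++}$. For remaining capacity $x\ge1$, the value functions are defined by

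$$
J_t(x)=J_{t+1}(x)+\max_{S\subseteq\mathcal A}\ \min_{\boldsymbol v\in\mathcal V_t}\ \frac{\sum_{i\in S}\bigl(r_i-\Delta J_{t+1}(x)\bigr)\,v_i}{v_0+\sum_{i\in S}v_i}, \tag{Dynamic Robust}
$$

where $\Delta J_{t+1}(x)=J_{t+1}(x)-J_{t+1}(x-1)$, $J_t(0)=0$ and $J_{T+1}(\cdot)=0$. Let $S^*_t(x)$ be a maximizer of smallest cardinality. The adjusted revenues $r_i-\Delta J_{t+1}(x)$ may be negative, which Theorem 3.1 permits. Their Theorem 4.2 is therefore a special case.

**Corollary 4.1 (A Threshold in Every Period).** *For $t=1,\dots,T$ and $x\ge1$,*

$$
S^*_t(x)=\{i:r_i>J_t(x)-J_{t+1}(x-1)\}.
$$

*Proof.* The max-min problem above is the Robust Logit problem with revenues $r_i-\Delta J_{t+1}(x)$, and its optimal value is $J_t(x)-J_{t+1}(x)$. By Theorem 3.1, $i\in S^*_t(x)$ if and only if $r_i-\Delta J_{t+1}(x)>J_t(x)-J_{t+1}(x)$, which rearranges to the stated condition. $\square$

## 5. Conclusions

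For unconstrained assortments and a compact set of positive logit weights, the threshold theorem follows from comparing two sums at one vector of weights. The argument uses two features of the problem: the threshold assortment is feasible, and the sign of $v_i(r_i-z)$ does not depend on $\boldsymbol v$. A size constraint removes the first feature, so the proof does not cover that setting. It would be of interest to find other choice models in which a worst case for one candidate assortment certifies its optimality as directly.
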